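# A Short Proof of the Curie–Weiss Limit for the Dilute Hopfield Model

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield model with $N$ neurons and $m$ random patterns, in which each bond is retained with probability $p$. We give short proofs of the following results of Bovier and Gayrard: (1) If $m/pN\to0$, the free energy converges almost surely to the Curie–Weiss free energy. (2) A vanishing magnetic field along one pattern selects the Curie–Weiss value for the overlap with that pattern, and zero for any other. (3) The Hamiltonian is uniformly close to its average over the graph. The third result needs a single exponential moment of the couplings. The first two follow together from one inequality, which bounds the pressure in an arbitrary field by the Curie–Weiss pressure in a field of the same length. No estimate on random matrices is needed.

**KEY WORDS:** Hopfield model; dilution; free energy; overlaps; bounded differences.

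## 1. INTRODUCTION

The dilute version of Hopfield's model [10] assigns to a configuration $\sigma\in\{-1,1\}^N$ the energy

$$H_N(\sigma)=-\frac1{2pN}\sum_{i\ne j}\varepsilon_{ij}\,(\xi_i,\xi_j)\,\sigma_i\sigma_j \tag{1.1}$$

The sum runs over ordered pairs, $\xi_i=(\xi_i^1,\dots,\xi_i^m)\in\{-1,1\}^m$ lists the values of the $m$ patterns at site $i$, and $\varepsilon_{ij}\in\{0,1\}$ records whether the bond $(i,j)$ is present. We write $(\cdot,\cdot)$, $|\cdot|$, and $e^1,\dots,e^m$ for the Euclidean product, norm, and standard basis of $\mathbb R^m$. The order parameter is the vector of overlaps

$$M(\sigma)=(M^1(\sigma),\dots,M^m(\sigma))=\frac1N\sum_{i=1}^N\sigma_i\xi_i \tag{1.2}$$

Let us recall what is known. For $p=1$, Koch and Piasko [12] found the limiting free energy and overlaps when $m<\ln N/\ln2$. The weaker condition $m/N\to0$ was shown to suffice for the free energy by Koch [11] and by Shcherbina and Tirozzi [14], and for the overlaps by Bovier, Gayrard, and Picco [6]. Streamlined accounts appear in refs. 5 and 15. The free energy for $m$ proportional to $N$ has recently been identified by Ali *et al.* [1].

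The dilute model was treated by Bovier and Gayrard [3] (see also ref. 4) in three steps. First, they compare $H_N$ with its mean by controlling the empirical moments of all orders of $(\xi_i,\xi_j)$. Second, they obtain the free energy by Koch's method, which combines a Gaussian transformation with an asymptotically sharp bound on the largest eigenvalue of the pattern covariance matrix. That bound now has shorter proofs, but it remains an input in refs. 5 and 15. Third, they locate the overlaps by a separate analysis of an induced measure in a space of growing dimension.

In the present proof, the first step is reduced to one use of Chebyshev's inequality and one Chernoff bound. The second needs neither the Gaussian transformation nor the eigenvalue bound. It also applies to a field in any direction, so that the third step becomes the differentiation of a function of one real variable. Beyond elementary probability, we quote only the bounded differences inequality, stated in (3.5).

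We now fix the setting. Under $\mathbb P_\xi$, the $\xi_i^\mu$ are independent symmetric signs. Under $\mathbb P_\varepsilon$, for each $N$, the $\varepsilon_{ij}$ are independent with mean $p=p(N)\in(0,1]$. "Almost surely" refers to $\mathbb P_\xi\times\mathbb P_\varepsilon$. The graphs for different $N$ may be coupled in any way, and neither $p(N)$ nor $m=m(N)\geq1$ has to be monotone. Put

$$f_{N,\beta}=-\frac1{\beta N}\ln\Big(2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)}\Big),\qquad f_{\rm CW}(\beta)=\min_{x\in\mathbb R}\Big\{\frac{x^2}2-\frac1\beta\ln\cosh\beta x\Big\} \tag{1.3}$$

At $\beta=0$ both quantities are defined by continuity, and both vanish.

**Theorem 1.** If $m/pN\to0$, then almost surely, for all $0\le\beta<\infty$,

$$\lim_{N\to\infty}f_{N,\beta}=f_{\rm CW}(\beta) \tag{1.4}$$

Next, let $\mathcal G^\alpha_{N,\beta,h}$ be the probability measure with weights proportional to $\exp\{-\beta H_N+\beta hNM^\alpha\}$, and let $\mathcal L^\alpha_{N,\beta,h}[M^\mu]$ be the law of $M^\mu$ under this measure. Write $a(\beta)$ for the largest root of $x=\tanh\beta x$.

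**Theorem 2.** Suppose that $m/pN\to0$, and fix indices $\alpha,\mu$ that are at most $m(N)$ for large $N$. Then almost surely, for all $0\le\beta<\infty$, in the sense of weak convergence,

$$\lim_{h\to0^\pm}\lim_{N\to\infty}\mathcal L^\alpha_{N,\beta,h}[M^\mu]=\delta_{\{\pm a(\beta)\delta_{\alpha,\mu}\}} \tag{1.5}$$

**Remark.** Theorem 2 of ref. 3 also assumes $m<\ln N/\ln2$. This restriction is known to be removable [4, 6], and it plays no role below.

The graph enters the proofs only through the following estimate, which requires no relation between $m$, $p$, and $N$.

**Theorem 3.** For all $N\ge2$ and $m\ge1$ there is a set $\mathcal A_N$ of patterns with $\mathbb P_\xi(\mathcal A_N)\ge1-60/N^2$ such that, for all $\xi\in\mathcal A_N$, $0<p\le1$, and $0<\gamma\le8$,

$$\mathbb P_\varepsilon\Big(\max_\sigma|H_N(\sigma)-\mathbb E_\varepsilon H_N(\sigma)|\ge\tfrac12\gamma\sqrt m\,N\Big)\le2^Ne^{-pN^2\gamma^2/16} \tag{1.6}$$

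Moreover, if $0<\gamma(N)\to0$ and $pN\gamma^2>c$ for a constant $c>16\ln2$, then there is $\rho>0$ such that the left-hand side is at most $e^{-\rho N}$ for all $N$ and all $\xi\in\mathcal A_N$.

Averaging over $\xi\in\mathcal A_N$ gives the conditional probability bound (1.15) of ref. 3.

**Remark.** Two points need care when these statements are compared with ref. 3.

(i) The Hamiltonian printed there is $2H_N$, whereas the limits stated there are those for $H_N$. For $2H_N$, Theorems 1 and 2 give $2f_{\rm CW}(2\beta)$ and $a(2\beta)$. The factor $\frac12$ in (1.6) ensures that the threshold $\gamma\sqrt mN$ of ref. 3 is obtained in either normalization.

(ii) The statement in ref. 3 leaves $c$ unspecified, but its proof requires $c>32\ln2$; see (2.58) there. Theorem 3 covers that whole range. We show at the end of Section 2 that the assertion fails for small $c$.

The individual devices used below are known; our contribution is the short route through them. A Chernoff bound summed over configurations is the starting point of ref. 3, and is a standard way to bound cut norms [9]. Lattice approximations and concentration estimates for sums of $\ln\cosh$ are familiar from the work of Bovier, Gayrard, and Picco [5, 6]. Linearizing the energy on a net underlies the mean-field bounds of refs. 2 and 7. The concavity of $u\mapsto\ln\cosh\sqrt u$ is used by Talagrand [15] and is implicit in Koch's quadratic bound. A comparison between a field and a single-pattern field of equal length appears, for $m$ proportional to $N$, in Theorem 1.4 of ref. 1. Deducing concentration from differentiability of the pressure is classical [8].

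Section 2 contains the proof of Theorem 3. Theorem 1 is derived in Section 3, and Theorem 2 in Section 4.

## 2. UNIFORM CONTROL OF THE DILUTION

Put $g_{ij}=m^{-1/2}(\xi_i,\xi_j)$. We impose a single condition on the patterns:

$$\mathcal A_N=\{W\le4N^2\},\qquad W=\sum_{i\ne j}e^{|g_{ij}|} \tag{2.1}$$

**Lemma 2.1.** $\mathbb P_\xi(\mathcal A_N)\ge1-60/N^2$.

*Proof.* Given all $\xi_k$ with $k\ne i$, the products $\xi_i^\mu\xi_j^\mu$, $\mu\le m$, are independent symmetric signs. Of two distinct pairs, each contains an index missing from the other. Hence the $g_{ij}$, $i<j$, are pairwise independent. Also,

$$\mathbb E_\xi e^{t|g_{ij}|}\le2\cosh^m(t/\sqrt m)\le2e^{t^2/2}$$

Taking $t=1$ and $t=2$ gives $\mathbb E_\xi W\le2\sqrt e\,N^2$ and $\operatorname{Var}W\le4e^2N^2$. By Chebyshev's inequality,

$$\mathbb P_\xi(W>4N^2)\le\frac{e^2}{(2-\sqrt e)^2N^2}\le\frac{60}{N^2}\qquad∎$$

*Proof of Theorem 3.* Fix $\xi\in\mathcal A_N$ and set

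$$S(\sigma)=\sum_{i\ne j}(\varepsilon_{ij}-p)\,g_{ij}\sigma_i\sigma_j \tag{2.2}$$

The event in (1.6) is $\{\max_\sigma|S(\sigma)|\ge\gamma pN^2\}$. As in the usual proof of Bernstein's inequality, we use that for real $x$ and $|t|\le1$,

$$\ln\mathbb E_\varepsilon e^{tx(\varepsilon_{ij}-p)}\le p(e^{tx}-1-tx)\le pt^2e^{|x|} \tag{2.3}$$

The first step is $\ln(1+u)\le u$, and the second follows from the exponential series. By independence,

$$\mathbb E_\varepsilon e^{tS(\sigma)}\le e^{pt^2W}\le e^{4pN^2t^2} \tag{2.4}$$

Markov's inequality with $t=\pm\gamma/8$ now gives

$$\mathbb P_\varepsilon\big(\pm S(\sigma)\ge\gamma pN^2\big)\le e^{-pN^2\gamma^2/16}$$

Since $S(-\sigma)=S(\sigma)$, summing over the two signs and $2^{N-1}$ configurations proves (1.6).

The last assertion holds with $\rho=c/16-\ln2$ whenever $\gamma(N)\le8$. For the finitely many other $N$, note that $\mathbb E_\varepsilon\max_\sigma|S|\le2pW\le8pN^2$. The probability in question is then at most $8/\gamma(N)<1$, and it suffices to decrease $\rho$. ∎

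**Remark.** For an undirected graph, $\varepsilon_{ij}=\varepsilon_{ji}$, the bound (2.4) becomes $e^{8pN^2t^2}$ for $|t|\le\frac12$. Theorem 3 then holds with 32 in place of 16, and Sections 3 and 4 apply unchanged.

**Remark.** Some lower bound on $c$ is necessary. Take $m=1$, $p=\frac12$, and $\gamma=\frac12N^{-1/2}$, so that $pN\gamma^2=\frac18$ and $\gamma pN^2=\frac14N^{3/2}$. Choose the spins successively so that $\sigma_jT_j=|T_j|$, where $T_j=\sum_{i<j}(\varepsilon_{ij}+\varepsilon_{ji}-1)g_{ij}\sigma_i$. Given the earlier steps, $2T_j$ is a sum of $2(j-1)$ independent signs. Thus $S=\sum_j|T_j|$ has independent terms, variance $O(N^2)$, and mean asymptotic to $\frac2{3\sqrt\pi}N^{3/2}$. Since $\frac2{3\sqrt\pi}>\frac14$, the probability in (1.6) tends to one for every $\xi$.

## 3. THE FREE ENERGY IN AN ARBITRARY FIELD

From now on we assume $m/pN\to0$, which implies $m/N\to0$ and $pN\to\infty$. By a *field* we mean a fixed vector $b\in\mathbb R^k$, with $k\le m(N)$ for large $N$, completed by zeros to a vector of $\mathbb R^m$. For $\beta>0$ define

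$$Z_N(b)=2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)+\beta N(b,M(\sigma))},\qquad \phi(h)=\max_{x\in\mathbb R}\Big\{\ln\cosh\beta(x+h)-\frac{\beta x^2}2\Big\} \tag{3.1}$$

Both remaining theorems are consequences of the next result.

**Proposition 3.1.** Almost surely, for all $\beta>0$ and all fields $b$,

$$\limsup_{N\to\infty}\frac1N\ln Z_N(b)\le\phi(|b|) \tag{3.2}$$

If $b=he^\alpha$ with $h\ge0$, the limit exists and equals $\phi(h)$.

The proof uses a one-sided estimate on the lattice $L_N=N^{-1/2}\mathbb Z^m$. The spacing is chosen so that, for every fixed $s>0$,

$$\sum_{y\in L_N}e^{-sN|y|^2}=\Big(\sum_{n\in\mathbb Z}e^{-sn^2}\Big)^m=e^{o(N)} \tag{3.3}$$

**Lemma 3.2.** Almost surely, for every $\delta>0$ and all sufficiently large $N$,

$$F_N(y)\equiv\frac1N\sum_{i=1}^N\ln\cosh(y,\xi_i)\le\ln\cosh|y|+\delta(1+|y|^2)\quad\text{for all }y\in L_N \tag{3.4}$$

*Proof.* The function $u\mapsto\ln\cosh\sqrt u$ is concave, because its derivative $\tanh\sqrt u/(2\sqrt u)$ decreases. Since $\mathbb E_\xi(y,\xi_i)^2=|y|^2$, Jensen's inequality gives $\mathbb E_\xi F_N(y)\le\ln\cosh|y|$.

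The bounded differences inequality [13] states that if a function $F$ of finitely many independent variables changes by at most $c_k$ when only the $k$th variable is altered, then for $u>0$,

$$\mathbb P(F-\mathbb EF\ge u)\le\exp\Big(-2u^2\Big/\sum_kc_k^2\Big) \tag{3.5}$$

As $\ln\cosh$ is 1-Lipschitz, flipping $\xi_i^\mu$ changes $F_N(y)$ by at most $2|y_\mu|/N$, so here $\sum_kc_k^2=4|y|^2/N$. The inequality in (3.4) is trivial at $y=0$. At any other $y$ it fails with probability at most

$$\exp\Big(-\frac{N\delta^2(1+|y|^2)^2}{2|y|^2}\Big)\le e^{-\delta^2N}e^{-\delta^2N|y|^2/2}$$

By (3.3), the sum of these bounds over $L_N$ is $e^{-\delta^2N+o(N)}$, which is summable in $N$. Apply the Borel–Cantelli lemma for each rational $\delta>0$. ∎

*Proof of Proposition 3.1.* By (1.1), $\mathbb E_\varepsilon H_N=-\frac N2|M|^2+\frac m2$. Take $\gamma=6/\sqrt{pN}$ in Theorem 3. Both exceptional probabilities are summable, so almost surely, for large $N$,

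$$\max_\sigma\Big|H_N(\sigma)+\frac N2|M(\sigma)|^2\Big|\le3N\sqrt{\frac m{pN}}+\frac m2=o(N) \tag{3.6}$$

Fix a realization for which (3.6) and the conclusion of Lemma 3.2 hold. Neither condition involves $\beta$ or $b$, and the rest of the argument is deterministic.

For every $y\in\mathbb R^m$, expanding the last square shows that

$$\frac\beta2|M|^2+\beta(b,M)=(y,M)-\frac{|y-\beta b|^2}{2\beta}+\frac{|y-\beta b-\beta M|^2}{2\beta} \tag{3.7}$$

Given $\sigma$, choose $y\in L_N$ nearest to $\beta b+\beta M(\sigma)$. The last term is then at most $m/(8\beta N)=o(1)$. Multiply (3.7) by $N$, exponentiate, and bound the term belonging to this $y$ by the sum over all of $L_N$. Since $2^{-N}\sum_\sigma e^{N(y,M(\sigma))}=e^{NF_N(y)}$, we obtain from (3.6)

$$Z_N(b)\le e^{o(N)}\sum_{y\in L_N}\exp\Big\{NF_N(y)-\frac N{2\beta}|y-\beta b|^2\Big\} \tag{3.8}$$

Insert (3.4) and $|y-\beta b|^2\ge(|y|-\beta|b|)^2$. Each summand is then at most $e^{N\phi_\delta}e^{-\delta N|y|^2}$, where

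$$\phi_\delta=\sup_{r\in\mathbb R}\Big\{\ln\cosh r-\frac{(r-\beta|b|)^2}{2\beta}+\delta(1+2r^2)\Big\}$$

By (3.3), $\limsup N^{-1}\ln Z_N(b)\le\phi_\delta$. The expression in braces tends to $-\infty$ as $|r|\to\infty$, uniformly in $0\le\delta\le1/(8\beta)$. The supremum may therefore be restricted to a fixed compact interval, and $\phi_\delta\to\phi_0$ as $\delta\downarrow0$. The substitution $r=\beta(x+|b|)$ gives $\phi_0=\phi(|b|)$, which proves (3.2).

For the lower bound, use $|M|^2\ge(M^\alpha)^2\ge2xM^\alpha-x^2$, valid for every real $x$. Together with (3.6), this yields

$$Z_N(he^\alpha)\ge e^{o(N)}e^{-\beta Nx^2/2}\,[\cosh\beta(x+h)]^N$$

Choosing the maximizing $x$ in (3.1) gives $\liminf N^{-1}\ln Z_N(he^\alpha)\ge\phi(h)$. ∎

*Proof of Theorem 1.* For $\beta>0$, take $b=0$ in Proposition 3.1 and note that $\phi(0)=-\beta f_{\rm CW}(\beta)$. For $\beta=0$, both sides of (1.4) vanish. ∎

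## 4. CONCENTRATION OF THE OVERLAPS

We need a classical property of the Curie–Weiss model [8], whose proof we include.

**Lemma 4.1.** For $\beta,h>0$, the equation $x=\tanh\beta(x+h)$ has a unique nonnegative root $a(\beta,h)$. Moreover, $\phi'(h)=\beta a(\beta,h)$, and $a(\beta,h)\to a(\beta)$ as $h\downarrow0$.

*Proof.* On $[0,\infty)$, the function $v(x)=\tanh\beta(x+h)-x$ is concave, positive at 0, and negative at 1. It thus has a single zero $a(\beta,h)$ there, at which $v'<0$. By the implicit function theorem, this zero is smooth in $h$.

The expression maximized in (3.1) has $x$-derivative $\beta v(x)$, and is larger at $x>0$ than at $-x$. Its maximizer is therefore $a(\beta,h)$, and the chain rule gives $\phi'(h)=\beta a(\beta,h)$.

Finally, $v(a(\beta))>0$, so $a(\beta)<a(\beta,h)<1$. Every limit point as $h\downarrow0$ solves $x=\tanh\beta x$, and must therefore equal $a(\beta)$. ∎

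*Proof of Theorem 2.* For $\beta=0$, the overlap $M^\mu$ has mean zero and variance $1/N$, and the claim is immediate. Let $\beta,h>0$ and work on the event of Proposition 3.1. Write $\mathcal G=\mathcal G^\alpha_{N,\beta,h}$ and $\bar a=a(\beta,h)\delta_{\alpha,\mu}$. For real $t$,

$$\int e^{\beta NtM^\mu}\,d\mathcal G=\frac{Z_N(he^\alpha+te^\mu)}{Z_N(he^\alpha)}$$

As $t\to0$ we have $|he^\alpha+te^\mu|=h+t\delta_{\alpha,\mu}+O(t^2)$. Proposition 3.1 and Lemma 4.1 therefore give

$$\limsup_{N\to\infty}\frac1N\ln\int e^{\beta Nt(M^\mu-\bar a)}\,d\mathcal G\le\phi(|he^\alpha+te^\mu|)-\phi(h)-\beta t\bar a=o(|t|) \tag{4.1}$$

Given $\eta>0$, choose $t>0$ so small that the right-hand side is less than $\beta t\eta/2$ at both $t$ and $-t$. By Markov's inequality, for large $N$,

$$\mathcal G\big(|M^\mu-\bar a|\ge\eta\big)\le2e^{-\beta t\eta N/2} \tag{4.2}$$

Hence the law of $M^\mu$ converges to $\delta_{\{\bar a\}}$. This holds for all $h>0$ on the same event, so we may let $h\downarrow0$ and apply Lemma 4.1. The case $h<0$ follows from the symmetry $\sigma\mapsto-\sigma$. ∎
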